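# Hiding Each Classifier and Hiding Them All: A Composition Theorem for Selective Obfuscation

Claude

*Autonomous unpublished manuscript*

## Abstract

A selective obfuscation processes data so that good classifiers stay accurate and bad ones stop working. We ask when such an obfuscation exists, allowing users to adapt to it arbitrarily. We show that the question for a whole class of bad classifiers reduces to the question for one classifier at a time. If each bad classifier can be hidden by its own obfuscation at a fidelity loss of $\varepsilon$, then a single obfuscation hides all of them, up to advantage $\eta$, at a loss of $\widetilde O(d^*/\eta^2)\cdot\varepsilon$. Here $d^*$ is the dual VC dimension of the bad class. The factor does not depend on the number of bad classifiers, the good classifiers, or the distribution. Linear dependence on $d^*$ is necessary for every class, and the worst-case dependence on $\eta$ is optimal up to $\sqrt{\log(1/\eta)}$. It follows that, for bad classes of bounded dimension, the only obstacle to selective obfuscation is a single bad classifier with a robust proxy among the good labels.

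## 1 Introduction

Consider an agency that edits job applications before employers see them. Legitimate hiring criteria must survive the editing, and a large family of prohibited criteria must not. The agency's auditors examine the prohibited criteria one at a time. For each, they find a light edit that makes it impossible to assess and barely affects any legitimate criterion.

However, the agency can release only one version of each application. Employers choose their criteria afterwards, and they may retrain on the edited data. The edits found by the auditors may conflict, and there may be exponentially many of them. Does the audit tell the agency anything about whether its task is possible?

This is a question about *selective obfuscation*, introduced by Zhang and Conitzer [20]. They measure an obfuscation by its *fidelity* to a classifier, the probability that the classifier's label is unchanged, and they prove that fidelity on a sample generalizes. This tells the agency that a good obfuscation can be trusted once found. It leaves open when one exists, and it is aimed at users who do not adapt.

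For one bad classifier, existence is a well-understood optimal transport problem. The difficulty lies in the fact that the bad classifiers form a whole class, such as a family of linear separators. Making the output independent of all bad labels jointly is too much to ask, since together these labels may determine the data point. A bound that added up the individual losses would not help either, since there are too many of them. In this paper, we show that the loss is governed by the dimension of the bad class, however many members it has.

### 1.1 Our Results

We allow obfuscations to be randomized. The *loss* of an obfuscation is one minus its lowest fidelity to a good classifier. Its *leakage* about a bad classifier bounds the advantage that any user gains in predicting that classifier's original label (Definition 2.1). Our main result is the following.

**Theorem 1.1** (Composition – informal version). *Suppose each bad classifier can be hidden by some obfuscation with loss at most $\varepsilon$. Then one obfuscation has leakage at most $\eta$ about every bad classifier, and loss*

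$$O\left(\frac{d^*\sqrt{\log(1/\eta)}}{\eta^2}\right)\cdot\varepsilon,$$

*where $d^*$ is the dual VC dimension of the bad class. The factor can also be replaced by $2H/\eta^2$, where $H$ is the joint entropy of the bad labels.*

For linear separators in $\mathbb R^p$, we have $d^*\le p$. The theorem tolerates leakage in the individual obfuscations, and this leakage does not accumulate. It also preserves the number of representatives: if one of the individual obfuscations has only $k$ possible outputs, the combined one needs no more.

Our second result shows that these are the right parameters.

**Theorem 1.2** (Optimality – informal version). *Within every class of dual VC dimension $d^*\ge2\log_2(1/\eta)$, there are good and bad classifiers for which the factor must be $\Omega(d^*/(\eta\log(1/\eta)))$. For parities of $h\ge32\log_2(1/\eta)$ sensitive bits, it must be $\Omega(h/\eta^2)$.*

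So for fixed $\eta\le1/4$, the best factor is $\Theta(d^*)$ for every class of large enough dimension. In terms of entropy, the worst-case factor is $\Theta(H/\eta^2)$ in the stated range. The VC dimension and its dual are bounded in terms of each other [1]. Hence the classes for which hiding each classifier implies hiding them all are exactly the VC classes.

As consequences, we characterize when selective obfuscation is possible (Corollary 5.1), and we give a combined obfuscation that uses only $\mathrm{poly}(d^*,1/\eta)$ single-classifier resampling steps per data point (Theorem 5.1).

### 1.2 Related Work

Removing one sensitive attribute by optimal transport goes back to Feldman et al. [10] and del Barrio et al. [5]. Lemma 5.1 below is a version of that connection. Chowdhury et al. [4] study the limits of perfectly erasing one categorical concept. Several attributes can be treated by repairing their joint distribution [10], and Hu, Ratz and Charpentier [12] study sequential repair of one-dimensional scores. Bera et al. [3] approximate the best clustering that is fair to overlapping groups, and Kearns et al. [14] learn a classifier that is fair to a VC class of subgroups. These works seek a solution to the joint problem. We instead bound the joint optimum by the single-attribute optima. We know of no earlier such bound that is independent of the number of attributes.

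Composition theorems in privacy [8, 2] bound what several releases reveal together. Here there is one release, and we bound the utility lost in protecting many secrets. Hiding every predicate of a secret is the goal of entropic security [7]. The dual VC dimension of the classifiers to be *preserved* is known to control how many bits a representation needs [15, 13]. In our results it is the dimension of the classifiers to be *hidden* that matters.

Our proofs borrow several ideas. We use entropic smoothing of games [16] to obtain an approximate Lipschitz selection (see [9] for exact selections). The lower bound for parities is inspired by Wyner's soft covering lemma [19]. The construction in Section 5.3 is a lifted Markov chain in the spirit of [6].

## 2 A Motivating Example

Suppose an application consists of $p$ binary answers, where $p$ is odd, and is uniformly distributed on $\{-1,1\}^p$. The good classifiers are the $p$ individual answers. The bad classifiers are the $2^p$ linear separators

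$$b_w(x)=\mathbf 1[\langle w,x\rangle>0],\qquad w\in\{-1,1\}^p,$$

each of which tests whether the applicant resembles a profile $w$. Before analyzing this example, we need to say what hiding a classifier means.

### 2.1 Measuring What Adaptive Users Learn

Throughout, $X$ is a finite space and $x\sim\mathcal D$ is a random data point. None of our bounds depends on $|X|$. We are given nonempty sets $\mathcal G$ and $\mathcal B$ of good and bad classifiers $X\to\{0,1\}$. An obfuscation is a randomized map $o:X\to X$, and its possible outputs are its *representatives*. Using the fidelity of [20], let

$$\mathrm{fid}(o,c)=\Pr[c(x)=c(o(x))],\qquad \mathrm{loss}(o)=\max_{g\in\mathcal G}\,(1-\mathrm{fid}(o,g)).$$

Low fidelity does not stop a user who adapts. For instance, fidelity $0$ is undone by negating the classifier. We therefore use a stronger measure. Write $\tilde b=b-\mathbb E[b(x)]$.

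**Definition 2.1** (Leakage). The leakage of $o$ about $b$ is

$$\mathrm{leak}(o,b)=\max_{f:X\to[-1,1]}\mathbb E\big[\tilde b(x)f(o(x))\big]=\mathbb E\,\Big|\mathbb E\big[\tilde b(x)\mid o(x)\big]\Big|.$$

Leakage is convex in $o$, and it vanishes exactly when $o(x)$ is independent of $b(x)$. No predictor of $b(x)$ from $o(x)$ beats the best constant guess by more than $\mathrm{leak}(o,b)$. In particular, if $b$ is balanced, leakage at most $\eta$ implies $\mathrm{fid}(o,b)\le1/2+\eta$, the requirement in [20].

**Definition 2.2** (Price). The price of hiding $\mathcal B$ at leakage $\eta$ is

$$\mathrm{price}_\eta(\mathcal B)=\min\{\mathrm{loss}(o)\mid \mathrm{leak}(o,b)\le\eta\text{ for all }b\in\mathcal B\}.$$

We write $\mathrm{price}_\eta(b)$ when $\mathcal B=\{b\}$.

### 2.2 Hiding Each versus Hiding All

In the example, each $b_w$ is cheap to hide. With probability $1/2$, do nothing. Otherwise, flip $|\langle w,x\rangle|$ answers, chosen uniformly among those for which $w_jx_j$ has the sign of $\langle w,x\rangle$. This negates the score, and the output is independent of $b_w(x)$. By symmetry,

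$$\mathrm{price}_0(b_w)\le\frac{\mathbb E|\langle w,x\rangle|}{2p}\le\frac1{2\sqrt p}.$$

Hiding all of them is not cheap. Two points that differ in $t$ answers are separated by a random $b_w$ with probability $O(\sqrt{t/p})$, by anticoncentration of the binomial distribution. So every obfuscation has fidelity $1-O(\sqrt{\mathrm{loss}(o)})$ to some $b_w$, and $\mathrm{price}_{1/4}(\mathcal B)=\Omega(1)$.

The joint price can thus exceed every individual price by a factor that grows with $p$. With other distributions and good classifiers, one might fear a factor exponential in $p$. We show next that it is always $O(p)$.

## 3 Composition of Obfuscations

We use two measures of the complexity of the bad class.

**Definition 3.1** (Dual VC Dimension). The dual VC dimension $d^*(\mathcal B)$ is the largest $d$ for which there are $b_1,\dots,b_d\in\mathcal B$ with $\{(b_1(x),\dots,b_d(x))\mid x\in X\}=\{0,1\}^d$.

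**Definition 3.2** (Label Entropy). $H(\mathcal B)$ is the Shannon entropy, in nats, of the vector $(b(x))_{b\in\mathcal B}$.

The plan is as follows. If the class cannot be hidden, duality gives an attack that succeeds against every obfuscation of small loss. This attack may vary wildly from point to point. We replace it, at each point, by an approximate solution of a local zero-sum game, chosen so that every coordinate is a Lipschitz function of the point. Some coordinate then predicts its bad classifier too stably for that classifier to be hidden even on its own.

The first lemma provides the stable solutions. Fix a finite set $S\subset\mathbb R^m$ on which each coordinate ranges in an interval of length $1$. Fix distributions $\pi$ on $S$ and $\nu$ on $[m]$, both with full support. For $\phi:S\to\mathbb R$, let

$$\langle v,s\rangle_\nu=\sum_i\nu_iv_is_i,\qquad \mathrm{val}(\phi)=\min_{v\in[-1,1]^m}\ \max_{s\in S}\ \big(\phi(s)-\langle v,s\rangle_\nu\big).$$

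**Lemma 3.1** (Stable Selection). *For any $\beta,\tau>0$, there is a map $v:\mathbb R^S\to[-1,1]^m$ such that for all $\phi,\phi'\in\mathbb R^S$, $s\in S$ and $i\in[m]$:*

*(a)* $\phi(s)-\langle v(\phi),s\rangle_\nu\le\mathrm{val}(\phi)+\tau+\beta^{-1}\ln(1/\pi(s))$;

*(b)* $|v_i(\phi)-v_i(\phi')|\le L_i\|\phi-\phi'\|_\infty$, *where* $L_i=\min\big\{\beta/(2\tau),\ \sqrt{\beta/(4\tau\nu_i)}\big\}$.

This yields a composition bound for average leakage. Given a pseudometric $\rho$ on $X$, write $\mathrm{cost}(o)=\mathbb E[\rho(x,o(x))]$.

**Lemma 3.2** (Composition on Average). *Let $b_1,\dots,b_m$ be classifiers whose labels have joint entropy at most $H$, where $H>0$. Suppose that for each $i$, some obfuscation $o_i$ has $\mathrm{cost}(o_i)\le\gamma$ and $\mathrm{leak}(o_i,b_i)\le\eta_0$. Then for any obfuscation $o_0$, distribution $\nu$ on $[m]$ and $\eta>0$, some $o$ that uses only representatives of $o_0$ satisfies*

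$$\mathrm{cost}(o)+\sum_i\nu_i\,\mathrm{leak}(o,b_i)\le\mathrm{cost}(o_0)+\eta_0+\eta+\gamma\cdot\min\left\{\frac{2H}{\eta^2},\frac{\sqrt{mH}}{\eta}\right\}.$$

To pass from entropy to dimension, we use a uniform convergence bound in which the samples are classifiers rather than data points.

**Lemma 3.3** (Uniform Convergence of Leakage). *There is an absolute constant $C_0\ge1$ such that for any distribution $\nu$ on $\mathcal B$ and iid $b_1,\dots,b_m\sim\nu$,*

$$\mathbb E\,\sup_o\left(\mathbb E_{b\sim\nu}[\mathrm{leak}(o,b)]-\frac1m\sum_{i=1}^m\mathrm{leak}(o,b_i)\right)\le C_0\sqrt{\frac{d^*(\mathcal B)}m},$$

*where the supremum is over all obfuscations.*

Together, the lemmas give our main theorem. All proofs appear in the appendix.

**Theorem 3.1** (Composition). *There is an absolute constant $C$ for which the following holds. Suppose $\mathrm{price}_{\eta_0}(b)\le\varepsilon$ for every $b\in\mathcal B$. Let $0<\eta\le1/2$ and*

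$$\Lambda=\frac1{\eta^2}\min\Big\{C\,d^*(\mathcal B)\sqrt{\ln(1/\eta)},\ 2H(\mathcal B)\Big\}.$$

*Then for any obfuscation $o_0$, some $o$ that uses only representatives of $o_0$ satisfies*

$$\mathrm{loss}(o)\le\mathrm{loss}(o_0)+\Lambda\varepsilon\qquad\text{and}\qquad\mathrm{leak}(o,b)\le\eta_0+\eta\quad\text{for all }b\in\mathcal B.$$

*In particular, taking $o_0$ to be the identity,*

$$\mathrm{price}_{\eta_0+\eta}(\mathcal B)\le\Lambda\cdot\max_{b\in\mathcal B}\mathrm{price}_{\eta_0}(b).$$

Taking $o_0$ to be one of the individual obfuscations gives loss at most $(\Lambda+1)\varepsilon$ with no new representatives. The only property of a good classifier used in the proof is that $|g(x)-g(y)|$ is a pseudometric. The theorem therefore also holds when loss is expected distance in any metric, such as Euclidean distortion.

## 4 Limits of Composition

The lower bounds use two tools. The first removes residual leakage about a single classifier.

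**Lemma 4.1.** *For any $o$ and $b$, $\mathrm{price}_0(b)\le\mathrm{loss}(o)+\mathrm{leak}(o,b)$.*

The second makes the loss behave like an average over $n$ bits. Let $n$ be a power of two, and identify $[n]$ with $\mathbb F_2^{\log_2n}$. The *encoding* of $a\in\{0,1\}^n$ with shift $z\in[n]$ consists of the $2n$ labels

$$g_j=a_{j+z},\qquad g'_j=\langle j,z\rangle\bmod 2,\qquad j\in[n].$$

Suppose $z$ is uniform and we flip one fixed bit $a_i$ with probability $q$, independently of $z$. Then each label changes with probability at most $q/n$. Conversely, preserving the labels preserves most of the bits.

**Lemma 4.2.** *Suppose $\mathcal G$ consists of $2n$ classifiers whose labels on $x\sim\mathcal D$ are the encoding of a random pair $(a,z)$. Then there are functions $\hat a_i:X\to\{0,1\}$ such that every obfuscation satisfies*

$$\frac1n\sum_i\Pr[\hat a_i(o(x))\ne a_i]\le5\,\mathrm{loss}(o).$$

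The first lower bound applies to every class. As in [20], both the good and the bad classifiers come from that class.

**Theorem 4.1** (Lower Bound for Every Class). *Let $0<\eta\le1/4$, and let $\mathcal C$ be any class with $d^*=d^*(\mathcal C)\ge2\log_2(1/\eta)$. There are $\mathcal G,\mathcal B\subseteq\mathcal C$ and a distribution $\mathcal D$ such that*

$$\max_{b\in\mathcal B}\mathrm{price}_0(b)\le\frac{48\,\eta\log_2(1/\eta)}{d^*}\qquad\text{and}\qquad\mathrm{price}_\eta(\mathcal B)\ge\frac1{20}.$$

The second shows that the factor $1/\eta^2$ is needed in general.

**Theorem 4.2** (Lower Bound for Parities). *Let $0<\eta\le1/4$, and let $h\ge32\log_2(1/\eta)$ be an integer. There is an instance in which all bad classifiers are parities of the same $h$ bits, and*

$$\max_{b\in\mathcal B}\mathrm{price}_0(b)\le\frac{512\,\eta^3}h\qquad\text{and}\qquad\mathrm{price}_\eta(\mathcal B)\ge\frac\eta5.$$

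In this instance, $d^*(\mathcal B)\le h$ and $H(\mathcal B)\le h\ln2$. So the entropy bound of Theorem 3.1 is tight up to a constant, and the dimension bound is tight up to $O(\sqrt{\log(1/\eta)})$.

## 5 Further Applications of the Framework

### 5.1 Beyond the Introductory Example

Any $M\ge p$ linear separators in $\mathbb R^p$ induce at most $\sum_{j\le p}\binom Mj\le(eM/p)^p$ label vectors. So any family of them has $d^*\le p$. At constant leakage, the factor is therefore $O(p)$ for every distribution and every good class. By Theorem 4.1, this is attained already on $\{-1,1\}^p$.

Protecting intersectional groups increases the factor only slightly. Suppose each bad classifier is an arbitrary Boolean combination of $t$ linear separators. If $d^*\ge p$, then $2^{d^*}\le(ed^*t/p)^p$, so $d^*=O(p\log(2t))$.

At the extreme, let $\mathcal B$ contain every predicate of an $h$-bit sensitive field. There are $2^{2^h}$ of these. If each can be hidden with loss $\varepsilon$, then all can be hidden with leakage $\eta$ and loss at most $2h\varepsilon/\eta^2$.

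### 5.2 When Is Selective Obfuscation Possible?

Call $f:X\to\mathbb R$ a *robust score* if there is a distribution $\lambda$ on $\mathcal G$ such that

$$|f(x)-f(y)|\le\Pr_{g\sim\lambda}[g(x)\ne g(y)]\qquad\text{for all }x,y\in X.$$

Such a score is a function of the good labels, and it moves little when few of them change. A weighted average of good labels is one example. Let $\mathrm{proxy}(b)$ be the largest covariance between $b$ and a robust score. The following is a form of Kantorovich–Rubinstein duality.

**Lemma 5.1.** *For all $b$ and $\eta\ge0$, $\mathrm{proxy}(b)\le\mathrm{price}_\eta(b)+\eta/2$ and $\mathrm{price}_0(b)\le2\,\mathrm{proxy}(b)$.*

Combining this with Theorem 3.1 gives a characterization.

**Corollary 5.1** (Robust Proxies Are the Only Obstacle). *Let $P=\max_{b\in\mathcal B}\mathrm{proxy}(b)$. With $\eta$ and $\Lambda$ as in Theorem 3.1,*

$$P-\eta/2\ \le\ \mathrm{price}_\eta(\mathcal B)\ \le\ 2\Lambda P.$$

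Along any sequence of instances with bounded $d^*(\mathcal B)$, loss and leakage can both tend to zero if and only if $P$ does. When the agency's task is impossible, one prohibited criterion is measurably correlated with one robust score built from the legitimate criteria.

### 5.3 Combining Obfuscations as Black Boxes

The obfuscation of Theorem 3.1 can be found by a linear program of size polynomial in $|X|$, $|\mathcal G|$ and $|\mathcal B|$, which may be very large. At the cost of another factor of $1/\eta$, it can be given a simple form.

Suppose each $b\in\mathcal B$ has an obfuscation $o_b$ with loss at most $\varepsilon$ and leakage at most $\eta_0$ about $b$. The *resampler* for $b$ takes $x$, draws $y=o_b(x)$, and returns a fresh point $x'$ from the conditional distribution of the input given output $y$. Given $b_1,\dots,b_m$ and a positive integer $L$, process a data point $x$ as follows.

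1. Draw counters $\kappa_1,\dots,\kappa_m$ uniformly from $[L]$ and a time $t$ uniformly from $\{0,\dots,mL^2-1\}$, all independently.
2. Repeat $t$ times. Choose $i\in[m]$ uniformly, obtain $x'$ from the resampler for $b_i$, and let $\delta=b_i(x)-b_i(x')$. If $\kappa_i+\delta\in[L]$, add $\delta$ to $\kappa_i$. Otherwise, replace $x$ by $x'$.
3. Output $x$.

**Theorem 5.1** (Black-Box Composition). *Let $d^*=d^*(\mathcal B)\ge1$ and $0<\eta\le1/2$. Set $m=\lceil4C_0^2d^*/\eta^2\rceil$ and $L=\lceil6/\eta\rceil$. There is a distribution over $\mathcal B^m$ such that the procedure above, run on a random tuple from it, has leakage at most $\eta_0+\eta$ about every $b\in\mathcal B$. It has loss $O(d^*\varepsilon/\eta^3)$ and makes $O(d^*/\eta^4)$ resampler calls.*

The proof also covers an agency that knows bad classifiers only through examples from an unknown distribution $\nu$. Running the procedure on $m$ such examples gives expected leakage at most $\eta_0+\eta$ about a fresh $b\sim\nu$.

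## 6 Conclusion and Future Research

Protecting data against a class of uses costs at most a dimension factor more than protecting it against the hardest single use, even when users adapt. That dimension is the dual VC dimension, for every class.

Several questions remain. A gap of $\sqrt{\log(1/\eta)}$ separates our worst-case bounds in terms of $d^*$. For linear separators, the exponent of $1/\eta$ is only determined to lie between $1$ and $2$. Finally, our results concern a known distribution. We do not address learning the resamplers from data, or efficiently finding the distribution over tuples in Theorem 5.1.

## Broader Impact

These results give a basis for auditing prohibited uses of data one at a time. Leakage is an average over the population, so protecting a small group requires $\eta$ to be small compared with its mass. The guarantees also do not cover users with side information about individuals, or combinations of bad labels that were left out of $\mathcal B$.

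## References

[1] P. Assouad. Densité et dimension. *Annales de l'Institut Fourier*, 1983.

[2] J. Bai, G. He, X. Gu, D. Kifer, and K. Maeng. Composition for Pufferfish privacy. arXiv:2602.02718, 2026.

[3] S. Bera, D. Chakrabarty, N. Flores, and M. Negahbani. Fair algorithms for clustering. In *NeurIPS*, 2019.

[4] S. Basu Roy Chowdhury et al. Fundamental limits of perfect concept erasure. arXiv:2503.20098, 2025.

[5] E. del Barrio, F. Gamboa, P. Gordaliza, and J.-M. Loubes. Obtaining fairness using optimal transport theory. arXiv:1806.03195, 2018.

[6] P. Diaconis, S. Holmes, and R. Neal. Analysis of a nonreversible Markov chain sampler. *Annals of Applied Probability*, 2000.

[7] Y. Dodis and A. Smith. Entropic security and the encryption of high entropy messages. In *TCC*, 2005.

[8] C. Dwork, G. Rothblum, and S. Vadhan. Boosting and differential privacy. In *FOCS*, 2010.

[9] C. Fefferman and P. Shvartsman. Sharp finiteness principles for Lipschitz selections. *Geometric and Functional Analysis*, 2018.

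[10] M. Feldman, S. Friedler, J. Moeller, C. Scheidegger, and S. Venkatasubramanian. Certifying and removing disparate impact. In *KDD*, 2015.

[11] R. M. Dudley. Central limit theorems for empirical measures. *Annals of Probability*, 1978.

[12] F. Hu, P. Ratz, and A. Charpentier. A sequentially fair mechanism for multiple sensitive attributes. In *AAAI*, 2024.

[13] L. Hu, A. Jayant, P. Li, P. Okoroafor, and A. Shetty. Communication complexity of universal features. arXiv:2610.27402, 2026.

[14] M. Kearns, S. Neel, A. Roth, and Z. S. Wu. Preventing fairness gerrymandering: Auditing and learning for subgroup fairness. In *ICML*, 2018.

[15] I. Kremer, N. Nisan, and D. Ron. On randomized one-round communication complexity. *Computational Complexity*, 1999.

[16] Y. Nesterov. Smooth minimization of non-smooth functions. *Mathematical Programming*, 2005.

[17] S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

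[18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[19] A. Wyner. The common information of two dependent random variables. *IEEE Transactions on Information Theory*, 1975.

[20] H. Zhang and V. Conitzer. Selective obfuscation for fairness, privacy, and beyond. Manuscript.

## A Omitted Proofs

*Proof of Lemma 3.1.* On $[-1,1]$, let

$$\psi(t)=\tfrac{1+t}2\ln(1+t)+\tfrac{1-t}2\ln(1-t).$$

Then $0\le\psi\le1$, $\psi''(t)=1/(1-t^2)\ge1$, and $\psi'(t)\to\pm\infty$ as $t\to\pm1$. Let $v(\phi)$ minimize

$$F_\phi(v)=\frac1\beta\ln\sum_{s\in S}\pi(s)\,e^{\beta(\phi(s)-\langle v,s\rangle_\nu)}+\tau\sum_i\nu_i\psi(v_i)$$

over $[-1,1]^m$. The first term is convex with bounded gradient. So the minimizer is unique and interior, and the Hessian there is positive definite. By the implicit function theorem, $v(\phi)$ is smooth in $\phi$.

Evaluating $F_\phi$ at a vector that attains $\mathrm{val}(\phi)$ gives $F_\phi(v(\phi))\le\mathrm{val}(\phi)+\tau$. Keeping one term of the sum gives $F_\phi(v)\ge\phi(s)-\langle v,s\rangle_\nu+\beta^{-1}\ln\pi(s)$. This proves (a).

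For (b), let $q$ be the distribution on $S$ proportional to $\pi(s)e^{\beta(\phi(s)-\langle v,s\rangle_\nu)}$, where $v=v(\phi)$. The optimality condition is $\tau\psi'(v_i)=\mathbb E_q[s_i]$. Differentiate it in a direction $\dot\phi$ with $\|\dot\phi\|_\infty\le1$. Writing $A(s)=\langle\dot v,s\rangle_\nu$ and $W=\dot\phi-A$, we get

$$\tau\psi''(v_i)\,\dot v_i=\beta\,\mathrm{Cov}_q(s_i,W).\tag{1}$$

Multiplying by $\nu_i\dot v_i$ and summing over $i$,

$$\tau\sum_i\nu_i\psi''(v_i)\,\dot v_i^2=\beta\,\mathrm{Cov}_q(A,W).\tag{2}$$

Since $4\,\mathrm{Cov}_q(A,W)\le\mathrm{Var}_q(A+W)\le1$, equation (2) gives $|\dot v_i|\le\sqrt{\beta/(4\tau\nu_i)}$.

Equation (2) also shows that $\mathrm{Cov}_q(A,W)\ge0$, so $\mathrm{Var}_q(W)\le\mathrm{Var}_q(A+W)\le1$. As $\mathrm{Var}_q(s_i)\le1/4$, equation (1) and Cauchy–Schwarz give $|\dot v_i|\le\beta/(2\tau)$. Integrating along the segment from $\phi$ to $\phi'$ proves (b). □

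*Proof of Lemma 3.2.* Discard the indices with $\nu_i=0$. Let $R$ be the set of representatives of $o_0$. Let $s(x)=(\tilde b_1(x),\dots,\tilde b_m(x))$, let $\pi$ be its distribution, and let $S$ be the support of $\pi$. By the definition of leakage, we must bound

$$\min_{o:X\to R}\ \max_{u:R\to[-1,1]^m}\ \mathbb E\big[\rho(x,o(x))+\langle u(o(x)),s(x)\rangle_\nu\big],$$

where $o$ is randomized. The payoff is affine in each argument, and both range over polytopes, so we may exchange the minimum and the maximum.

Fix $u$. For every $x\in X$ and $s\in S$, define

$$\phi_x(s)=\min_{y\in R}\big(\rho(x,y)+\langle u(y),s\rangle_\nu\big).$$

The best response to $u$ has payoff $\mathbb E[\phi_x(s(x))]$. We have two facts:

$$\|\phi_x-\phi_{x'}\|_\infty\le\rho(x,x'),\qquad\mathrm{val}(\phi_x)\le\min_{y\in R}\rho(x,y).$$

The first is the triangle inequality. The second follows by taking $v=u(y)$ in the definition of $\mathrm{val}$, and it implies $\mathbb E[\mathrm{val}(\phi_x)]\le\mathrm{cost}(o_0)$.

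Apply Lemma 3.1 with $\tau=\eta/2$ and $\beta=2H/\eta$, and let $f_i(x)=v_i(\phi_x)$. Use part (a) with $s=s(x)$ and take expectations. Since $\mathbb E[\ln(1/\pi(s(x)))]\le H$,

$$\mathbb E[\phi_x(s(x))]\le\mathrm{cost}(o_0)+\eta+\sum_i\nu_i\,\mathbb E[f_i(x)\tilde b_i(x)].$$

By part (b), $f_i:X\to[-1,1]$ is $L_i$-Lipschitz with respect to $\rho$. We can now bound each term using its own obfuscation:

$$\mathbb E[f_i(x)\tilde b_i(x)]=\mathbb E[f_i(o_i(x))\tilde b_i(x)]+\mathbb E\big[(f_i(x)-f_i(o_i(x)))\,\tilde b_i(x)\big]\le\eta_0+L_i\gamma.$$

Finally, $L_i=\min\{2H/\eta^2,\ \sqrt{H/\nu_i}/\eta\}$ and $\sum_i\sqrt{\nu_i}\le\sqrt m$. Hence $\sum_i\nu_iL_i\le\min\{2H/\eta^2,\ \sqrt{mH}/\eta\}$, which proves the lemma. □

*Proof of Lemma 3.3.* For a distribution $Q$ on $X$, let $\ell_Q(b)=|\mathbb E_Q[b]-\mathbb E_{\mathcal D}[b]|$. The function $\mathrm{leak}(o,\cdot)$ is a convex combination of the functions $\ell_Q$, where $Q$ ranges over the posteriors of $x$ given $o(x)$. It therefore suffices to take the supremum over the $\ell_Q$.

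Let $\sigma_1,\dots,\sigma_m$ be independent uniform signs. By symmetrization and contraction [17, Lemmas 26.2 and 26.9], the expected supremum is at most

$$2\,\mathbb E\sup_Q\frac1m\sum_i\sigma_i\big(\mathbb E_Q[b_i]-\mathbb E_{\mathcal D}[b_i]\big)=2\,\mathbb E\max_{x\in X}\frac1m\sum_i\sigma_ib_i(x).$$

The last expectation is the Rademacher complexity of the class $\{b\mapsto b(x)\mid x\in X\}$, whose VC dimension is $d^*(\mathcal B)$. A Boolean class of VC dimension $d$ has Rademacher complexity $O(\sqrt{d/m})$ on any $m$ points ([11]; see [18, Section 8.3]). □

*Proof of Theorem 3.1.* Write $d^*=d^*(\mathcal B)$. If $d^*=0$ or $H(\mathcal B)=0$, all bad labels are almost surely constant and $o_0$ works. So assume both are positive.

The obfuscations that use only representatives of $o_0$ form a compact convex set. On it, we need the following finitely many continuous convex functions to be nonpositive simultaneously:

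$$1-\mathrm{fid}(o,g)-\mathrm{loss}(o_0)-\Lambda\varepsilon\quad(g\in\mathcal G),\qquad\mathrm{leak}(o,b)-\eta_0-\eta\quad(b\in\mathcal B).$$

By the minimax theorem, it suffices to show that for any nonnegative weights $(\lambda_g)$ and $(\nu_b)$, some $o$ makes the weighted sum nonpositive. If $\nu=0$, take $o_0$. Otherwise, scale all weights so that $\nu$ is a distribution. Let

$$\rho(x,y)=\sum_g\lambda_g|g(x)-g(y)|,\qquad\gamma=\varepsilon\sum_g\lambda_g.$$

Then $\mathrm{cost}(o)=\sum_g\lambda_g(1-\mathrm{fid}(o,g))\le\mathrm{loss}(o)\sum_g\lambda_g$. In particular, each $b$ has an obfuscation with cost at most $\gamma$ and leakage at most $\eta_0$. It suffices to find $o$ with

$$\mathrm{cost}(o)+\mathbb E_{b\sim\nu}[\mathrm{leak}(o,b)]\le\mathrm{cost}(o_0)+\eta_0+\eta+\Lambda\gamma.\tag{3}$$

Lemma 3.2, applied to all of $\mathcal B$, gives (3) with $2H(\mathcal B)/\eta^2$ in place of $\Lambda$.

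For the other bound, let $m=\lceil4C_0^2d^*/\eta^2\rceil$. By Lemma 3.3, there are $b_1,\dots,b_m\in\mathcal B$ such that for all $o$,

$$\mathbb E_{b\sim\nu}[\mathrm{leak}(o,b)]\le\frac1m\sum_i\mathrm{leak}(o,b_i)+\frac\eta2.$$

By Sauer's lemma [17, Lemma 6.10], these classifiers induce at most $(em/d^*)^{d^*}$ label vectors. Their joint entropy is thus at most $d^*\ln(em/d^*)$. Apply Lemma 3.2 to them, with uniform weights and $\eta/2$ in place of $\eta$. This gives (3) with

$$\frac2\eta\sqrt{m\,d^*\ln(em/d^*)}\ \le\ \frac{C\,d^*\sqrt{\ln(1/\eta)}}{\eta^2}$$

in place of $\Lambda$. Taking the better of the two obfuscations completes the proof. □

*Proof of Lemma 4.1.* Let $\mu$ be the distribution of $o(x)$, and let $\mu_t$ be its distribution given $b(x)=t$. When $b(x)=t$, modify the output by a maximal coupling from $\mu_t$ to $\mu$. The new output is independent of $b(x)$. For each $t\in\{0,1\}$,

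$$\Pr[b(x)=t]\cdot d_{\mathrm{TV}}(\mu_t,\mu)=\tfrac12\,\mathrm{leak}(o,b).$$

So the output is modified with probability $\mathrm{leak}(o,b)$, and no fidelity drops by more than this. □

*Proof of Lemma 4.2.* Given $y\in X$, choose $\hat z$ so that $(\langle j,\hat z\rangle)_j$ is closest in Hamming distance to $(g'_j(y))_j$. Let $\hat a_i(y)=g_{i+\hat z}(y)$.

Distinct shifts give vectors at distance $n/2$. So for $y=o(x)$, the event $\hat z\ne z$ requires at least $n/4$ of the labels $g'_j$ to change. By Markov's inequality, it has probability at most $4\,\mathrm{loss}(o)$. When $\hat z=z$, the fraction of incorrect $\hat a_i$ equals the fraction of changed labels $g_j$. The latter fraction has unconditional expectation at most $\mathrm{loss}(o)$. □

*Proof of Theorem 4.1.* Let $\ell\ge0$ be the largest integer with $(3\cdot2^\ell-2)\eta\le1/4$. Then $2^{-\ell}<24\eta$ and $2\ell+3\le2\log_2(1/\eta)\le d^*$. Let $n$ be the largest power of two with $n(2\ell+3)\le d^*$, so that $n>d^*/(4\log_2(1/\eta))$.

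Choose $n(2\ell+3)$ classifiers in $\mathcal C$ that realize all label vectors, and fix one point of $X$ for each vector. Declare $2n$ of these classifiers good and the other $n(2\ell+1)$ bad.

To define $\mathcal D$, draw $a\in\{0,1\}^n$, $z\in[n]$ and $U_1,\dots,U_n\in\{0,\dots,2^\ell-1\}$ uniformly and independently. Let $V_i=U_i+a_i$ as integers. The good labels of $x$ are the encoding of $(a,z)$. Its bad labels are the $\ell$ binary digits of each $U_i$ and the $\ell+1$ binary digits of each $V_i$. By *releasing* $(a',z)$, we mean outputting the point whose good labels encode $(a',z)$ and whose bad labels are all $0$.

We first hide each bad classifier. Both $U_i$ and $V_i\bmod2^\ell$ are uniform given $(a,z)$. So releasing $(a,z)$ hides each of their digits with zero loss. The remaining digit of $V_i$ equals $1$ exactly when $U_i=2^\ell-1$ and $a_i=1$. To hide it, replace $a_i$ by a fresh fair bit whenever $U_i=2^\ell-1$, and release the result. The released pair is uniform, both unconditionally and given that the digit is $1$, so the leakage is zero. The loss is

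$$\frac{2^{-\ell-1}}n\le\frac{48\,\eta\log_2(1/\eta)}{d^*}.$$

Now suppose $o$ has leakage at most $\eta$ about every bad classifier. The identity $a_i=V_i-U_i$ expresses $a_i-1/2$ as a linear combination of centered bad labels. The absolute values of the coefficients sum to $3\cdot2^\ell-2$. With $\hat a_i$ as in Lemma 4.2,

$$\tfrac12-\Pr[\hat a_i(o(x))\ne a_i]=\mathbb E\big[(a_i-\tfrac12)(2\hat a_i(o(x))-1)\big]\le(3\cdot2^\ell-2)\eta\le\tfrac14.$$

So every $\hat a_i$ errs with probability at least $1/4$, and Lemma 4.2 gives $\mathrm{loss}(o)\ge1/20$. □

*Proof of Theorem 4.2.* The idea is that about $h/\eta^2$ parities of $h$ bits, seen through heavy noise, behave like independent bits.

Let $r=4\eta\le1$, and let $n$ be the power of two with $h/(8r^2)<n\le h/(4r^2)$. For $w_1,\dots,w_n\in\mathbb F_2^h$, define

$$Z_i=\sum_{T\subseteq[n]\setminus\{i\}}r^{2|T|}\,\mathbf 1\Big[\sum_{j\in T}w_j=w_i\Big].$$

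If the $w_i$ are independent and uniform, then $\mathbb E[\sum_iZ_i]\le n2^{-h}e^{r^2n}$. Since $h\ge32\log_2(1/\eta)\ge64$,

$$n^3r^{-2}e^{r^2n}\le\frac{h^3}{64}\cdot r^{-8}\cdot e^{h/4}\le2^{h/4}\cdot2^{h/4}\cdot2^{h/2}=2^h.$$

So we can fix the $w_i$ such that $Z_i\le(r/n)^2<1$ for all $i$. The term $T=\emptyset$ then shows that every $w_i$ is nonzero.

Let $X=\mathbb F_2^h\times\{0,1\}^n\times[n]$, with points $x=(\xi,a,z)$. The bad classifiers are the parities $b_i(x)=\langle w_i,\xi\rangle$, and the good classifiers give the encoding of $(a,z)$. Under $\mathcal D$, $\xi$ and $z$ are independent and uniform, so each $b_i$ is balanced. Given $(\xi,z)$, the bits $a_i$ are independent, with $\Pr[a_i=b_i]=(1+r)/2$.

To hide $b_i$, flip $a_i$ with probability $r/(1+r)$ whenever $a_i=b_i$, and output the resulting point with $\xi$ set to $0$. The flip occurs with probability $r/2$, so the loss is $r/(2n)$. The new bit is uniform and independent of $\xi$, $z$ and the other bits $a_{-i}$. Thus only $a_{-i}$ contributes to the leakage, which equals $\frac12\|\Phi\|_1$ for

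$$\Phi(a_{-i})=\mathbb E_\xi\Big[(-1)^{b_i}\prod_{j\ne i}\big(1+r(-1)^{b_j+a_j}\big)\Big].$$

Here norms are taken under the uniform distribution on $a_{-i}$. Expanding the product and applying Parseval's identity gives $\|\Phi\|_2^2=Z_i$. So the leakage is at most $r/(2n)$. By Lemma 4.1,

$$\mathrm{price}_0(b_i)\le\frac rn\le\frac{8r^3}h=\frac{512\,\eta^3}h.$$

Now suppose $o$ has leakage at most $\eta$ about every $b_i$. Then $\Pr[\hat a_i(o(x))=b_i(x)]\le1/2+\eta$, whereas $\Pr[a_i=b_i(x)]=1/2+2\eta$. Hence $\Pr[\hat a_i(o(x))\ne a_i]\ge\eta$ for all $i$, and Lemma 4.2 gives $\mathrm{loss}(o)\ge\eta/5$. □

*Proof of Lemma 5.1.* After adding a constant, a robust score $f$ takes values in $[-1/2,1/2]$. For any $o$,

$$\mathbb E[f(x)\tilde b(x)]\le\mathbb E|f(x)-f(o(x))|+\mathbb E[f(o(x))\tilde b(x)]\le\mathrm{loss}(o)+\tfrac12\mathrm{leak}(o,b).$$

This proves the first inequality.

For the second, we may assume $\mu=\mathbb E[b(x)]\in(0,1)$. The obfuscations with zero leakage about $b$ form a polytope. By the minimax theorem, it suffices to fix a distribution $\lambda$ on $\mathcal G$ and find one with cost at most $2\,\mathrm{proxy}(b)$ under $\rho(x,y)=\Pr_{g\sim\lambda}[g(x)\ne g(y)]$.

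Let $\mathcal D_t$ be the distribution of $x$ given $b(x)=t$, and let $W$ be the least expected $\rho$-distance in a coupling of $\mathcal D_0$ and $\mathcal D_1$. Kantorovich–Rubinstein duality states that $W$ is the maximum of $\mathbb E_{\mathcal D_1}[f]-\mathbb E_{\mathcal D_0}[f]$ over $1$-Lipschitz $f$. Hence $\mu(1-\mu)W\le\mathrm{proxy}(b)$. Transporting the smaller group onto the larger one gives zero leakage at cost $\min\{\mu,1-\mu\}\,W\le2\,\mathrm{proxy}(b)$. □

*Proof of Theorem 5.1.* First fix $b_1,\dots,b_m$ and let $T=mL^2$. If $x\sim\mathcal D$ and $x'$ is returned by the resampler for $b_i$, then $x$ and $x'$ are iid given the intermediate output. So $(x,x')$ is exchangeable, and $\Pr[g(x)\ne g(x')]\le2\varepsilon$ for all $g\in\mathcal G$. By Jensen's inequality, $r_i(x)=\mathbb E[\tilde b_i(x')\mid x]$ satisfies $\mathbb E|r_i(x)|\le\eta_0$.

*Stationarity.* Given $i$, view a step as mapping $(x,x',\kappa_i)$ to $(x,x',\kappa_i+\delta)$ if the counter stays in range, and to $(x',x,\kappa_i)$ otherwise. This map fixes the triples with $\delta=0$. For each unordered pair with $\delta\ne0$, it cyclically permutes the $2L$ equally likely triples. So at every step, the current point has distribution $\mathcal D$, and the counters are uniform and independent of it. Let $x_0,x_1,\dots$ be the resulting stationary sequence of points.

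*Loss.* Given $(i,x,x')$, the point moves with probability at most $1/L$. Each step therefore changes a given good label with probability at most $2\varepsilon/L$. Since $\mathbb E[t]\le T/2$, the loss is at most $mL\varepsilon$.

*Leakage about $b_i$.* By stationarity, $(x_0,x_t)$ has the same distribution as $(x_{T-1-t},x_{T-1})$. Averaging over $t$,

$$\mathrm{leak}(o,b_i)\le\mathbb E\Big|\frac1T\sum_{j<T}\tilde b_i(x_j)\Big|\le\eta_0+\mathbb E\Big|\frac1T\sum_{j<T}(\tilde b_i-r_i)(x_j)\Big|.$$

Let $\Delta_j$ be the value of $\delta$ in the step from $x_j$ if that step chooses index $i$, and $0$ otherwise. Given the past, $m\Delta_j$ has mean $(\tilde b_i-r_i)(x_j)$ and second moment at most $m$. By orthogonality of martingale differences, the last expectation is at most

$$\sqrt{\frac mT}+\frac mT\,\mathbb E\Big|\sum_{j<T}\Delta_j\Big|.$$

The terms $\Delta_j$ that are added to the counter have a total of absolute value at most $L$. Every other nonzero term is a move with index $i$, and the expected number of these is at most $T/(mL)=L$. So $\mathrm{leak}(o,b_i)\le\eta_0+3/L\le\eta_0+\eta/2$.

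*Leakage about all of $\mathcal B$.* For any distribution $\nu$ on $\mathcal B$, draw the tuple from $\nu^m$. By Lemma 3.3, the expected leakage about an independent $b\sim\nu$ is at most $\eta_0+\eta$. By the minimax theorem, one distribution over tuples has expected leakage at most $\eta_0+\eta$ about every $b\in\mathcal B$. Leakage and loss are convex, so the mixed obfuscation has leakage at most $\eta_0+\eta$ and loss at most $mL\varepsilon=O(d^*\varepsilon/\eta^3)$. It makes fewer than $mL^2=O(d^*/\eta^4)$ calls. □
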